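# A short proof of asymptotic pFDR control for the marginal critical function procedure in multiple discrete testing

Claude

*Autonomous unpublished manuscript*

**Summary:** Sequencing experiments produce many discrete tests with different null distributions. For such problems, Dai, Lin, Li and Wang (2019) introduced a non-randomized procedure that ranks the tests by their marginal critical functions (MCFs). Their main theorem concerns independent tests from a known two-component mixture whose average MCF distributions become linear between 0 and 1. It states that the procedure controls the positive false discovery rate (pFDR) asymptotically. In this article, we give a short and elementary proof of this theorem. The number of rejections has a deterministic upper bound, so it suffices to bound the number of true discoveries from below, and linearity provides that bound. The proof needs linearity only at the threshold in use. It also covers a flat linear part, for which the probability of making any rejection can tend to zero. We further show that the flat case is the only one possible if linearity is imposed at every threshold. The accompanying bound on the positive false non-discovery rate (pFNR) is recovered in the non-flat case and shown to fail in a flat example.

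**Keywords:** Discrete p-value; Marginal critical function; Mid p-value; Multiple testing; Positive false discovery rate; Randomized test

## 1. Introduction

Read counts from sequencing experiments are often compared by running an exact test at each of millions of genomic positions. The resulting p-values are discrete, and their supports change with the coverage from one position to the next. Procedures calibrated for continuous p-values can lose much of their power on such data.

Let $R$ of $m$ hypotheses be rejected, and let $V$ of these rejections be false. The false discovery rate (FDR) of Benjamini and Hochberg (1995) is $\mathbb E\{V/\max(R,1)\}$, and the positive FDR of Storey (2002, 2003) is $\mathrm{pFDR}=\mathbb E(V/R\mid R>0)$. The two agree asymptotically when $\Pr(R>0)\to1$, but can behave quite differently otherwise (Chi, 2007). Their limits are usually studied through the convergence of empirical distribution functions and of the rejection threshold (Genovese and Wasserman, 2002; Storey et al., 2004).

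Several remedies for discreteness are available. Gilbert (2005) and Döhler et al. (2018) used the known null distributions to modify the Benjamini–Hochberg procedure, and Heller and Gur (2011) applied it to the mid p-values of Lancaster (1961). Habiger and Peña (2011) and Habiger (2015) worked with randomized p-values, whose auxiliary variation was recently reduced by Habiger and Rudra (2026). Kulinskaya and Lewin (2009) reported the conditional rejection probability of each test, its marginal critical function (MCF). Dai et al. (2019) turned these probabilities into non-random decisions by rejecting the tests with the largest MCFs. Their Theorem 1 gives asymptotic pFDR control for independent tests with known mixture parameters, under a linearity condition on the average MCF distributions.

In this paper, we give a short proof of that theorem, based on two observations. First, the procedure makes at most $mu$ rejections for a fixed number $u$, so that

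$$\frac VR\le 1-\frac{\text{number of true discoveries}}{mu}.$$

Second, the integral of a linear function over $(0,1)$ is its value at $1/2$. This identifies the tests with MCF above $1/2$ as the source of the required true discoveries. We therefore need no convergence of the empirical quantile, no uniform law of large numbers, no analysis of ties and no limit for $V$ or $R$. The only probabilistic tools are the inequalities of Chebyshev and Hoeffding.

The procedure, the linearity condition and the error bounds are due to Dai et al. (2019). Their proofs appear in Web Appendices that we were unable to consult, so we cannot compare the arguments line by line, and the midpoint calculation in particular may have a counterpart there. We know of no other proof, and we use none of their results.

The rest of the paper proceeds as follows. Section 2 recalls the procedure, and Section 3 states the results. Section 4 gives an example in which rejections are rare, and Section 5 concludes. The entire proof of the main theorem is Appendix A. Appendices B and C prove the complementary results.

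## 2. Methods

For the $i$th test, let $\Delta_i=0$ if the null hypothesis is true and $\Delta_i=1$ otherwise, and let $P_i$ be the p-value, with discrete support $\mathcal P_i\subset(0,1]$. The pairs $(\Delta_i,P_i)$ are independent, with $\Pr(\Delta_i=0)=\pi_0\in(0,1)$ and $\pi_1=1-\pi_0$. Given $\Delta_i=j$, the p-value has cdf $H_{ji}$, where $H_{0i}(p)=p$ for $p\in\mathcal P_i$. These distributions are regarded as fixed. For quantities concerning the $i$th test, $\Pr_j$ and $\mathbb E_j$ denote probability and expectation given $\Delta_i=j$.

Let $p^-$ be the support point preceding $p$, or 0 if there is none. With independent $\mathrm{Unif}(0,1)$ variables $U_i$, the randomized p-values are

$$\tilde P_i=P_i^-+U_i(P_i-P_i^-).$$

Under the null hypothesis $\tilde P_i$ is uniform (Tocher, 1950; Geyer and Meeden, 2005), and under the alternative it has a cdf $F_{1i}$. Following Dai et al. (2019), we assume that

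$$\frac1m\sum_{i=1}^mF_{1i}(t)\to F_1^*(t),\qquad 0\le t\le1, \tag{1}$$

for a continuous cdf $F_1^*$. Put $F_0^*(t)=t$ and $F^*=\pi_0F_0^*+\pi_1F_1^*$. For a nominal level $\alpha\in(0,1)$, define

$$\lambda^*=\max\{\lambda\in[0,1]:\pi_0\lambda\le\alpha F^*(\lambda)\},\qquad u^*=F^*(\lambda^*). \tag{2}$$

Thus $\lambda^*$ is a constant, as it is in the limit statements of Dai et al. (2019). A threshold computed from the finite average in (1) is considered in Section 3.3.

DEFINITION 1 (Kulinskaya and Lewin, 2009): The MCF of a p-value $p$ at threshold $\lambda$ is

$$r(p,\lambda)=\min\left\{1,\ \max\left(0,\ \frac{\lambda-p^-}{p-p^-}\right)\right\}.$$

Write $r_i=r(P_i,\lambda)$. Since $r_i=\Pr(\tilde P_i\le\lambda\mid P_i,\Delta_i)$, we have the familiar identities (see Habiger, 2015, Theorems 1 and 2)

$$\mathbb E_0r_i=\lambda,\qquad \mathbb E_1r_i=F_{1i}(\lambda). \tag{3}$$

The main theorem of Dai et al. (2019) is about the following procedure, in which $\pi_0$ and $F_1^*$ are known.

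**Algorithm 1: The MCF procedure**

Step 1: Obtain $\lambda^*$ and $u^*$ from (2), and set $r_i=r(P_i,\lambda^*)$.

Step 2: Find the empirical $(1-u^*)$-quantile of the MCFs,

$$Q=\inf\big\{x\in\mathbb R:\ \#\{i\le m:r_i>x\}\le mu^*\big\}. \tag{4}$$

Step 3: Reject the hypotheses with $r_i>Q$.

If $\lambda^*=0$, nothing is ever rejected and the pFDR is undefined. We therefore take $\lambda^*>0$ throughout.

## 3. Theoretical Results

In this section, we state the pFDR bound and then the pFNR bound. We also examine what the linearity condition implies when it is imposed at all thresholds.

### 3.1 Asymptotic upper bound of pFDR

For $\lambda\in(0,1)$, let $a_{i\lambda}<\lambda\le b_{i\lambda}$ be the consecutive points of $\mathcal P_i\cup\{0\}$ that enclose $\lambda$. Then $r_i=1$ when $P_i\le a_{i\lambda}$, and $r_i=0$ when $P_i>b_{i\lambda}$.

CONDITION 3.1 (at threshold $\lambda$): For $j=0,1$, there are constants $a_j^*,b_j^*\in(0,1)$ such that

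$$\frac1m\sum_{i=1}^mH_{ji}(a_{i\lambda})\to a_j^*,\qquad \frac1m\sum_{i=1}^mH_{ji}(b_{i\lambda})\to b_j^*.$$

Moreover, the average over $i\le m$ of the distributions of $r_i$ given $\Delta_i=j$ converges weakly to the distribution with mass $a_j^*$ at 1, mass $1-b_j^*$ at 0, and the remaining mass spread uniformly over $(0,1)$.

This is Condition 3.1 of Dai et al. (2019), who require it at every $\lambda\in(0,1)$. We have corrected its orientation: their formula $a_j^*+(b_j^*-a_j^*)x$ for the limiting cdf on $[0,1)$ is the one belonging to $1-r_i$. Nothing is lost by the correction. If that formula held for $r_i$ itself, letting $x\downarrow0$ and $x\uparrow1$ would give $a_j^*\ge1-b_j^*$ and $b_j^*\le1-a_j^*$. Then $a_j^*+b_j^*=1$, and the two versions would coincide.

We call the limit *flat* if $a_0^*=b_0^*$ and $a_1^*=b_1^*$. Theorem 1 holds whether or not the limit is flat. Its proof is given in Appendix A.

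THEOREM 1: *Assume the independent mixture model of Section 2, including (1), and let $\lambda^*>0$. If $\lambda^*<1$, suppose that Condition 3.1 holds at $\lambda^*$. Then Algorithm 1 has $\Pr(R>0)>0$ for all large $m$, and*

$$\limsup_{m\to\infty}\mathrm{pFDR}(m)\le\frac{\pi_0\lambda^*}{u^*}\le\alpha. \tag{5}$$

### 3.2 Asymptotic upper bound of pFNR

Let $W=m-R$, and let $T$ be the number of false null hypotheses that are not rejected, so that $\mathrm{pFNR}=\mathbb E(T/W\mid W>0)$. The lower bound on true discoveries behind Theorem 1 also gives the next result, which is proved in Appendix B.

THEOREM 2: *Under the assumptions of Theorem 1, suppose that $\lambda^*<1$ and that the limit at $\lambda^*$ is not flat. Then*

$$\limsup_{m\to\infty}\mathrm{pFNR}(m)\le\frac{\pi_1\{1-F_1^*(\lambda^*)\}}{1-u^*}. \tag{6}$$

Dai et al. (2019, Theorem 2) state (6) without excluding flat limits. Section 4 shows that some such restriction is necessary.

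### 3.3 Linearity at every threshold

A flat limit may look like a boundary case that could be set aside. The following result, proved in Appendix C, shows that a proof which did so would say nothing under the original hypothesis.

THEOREM 3: *Assume the model of Section 2, including (1). If Condition 3.1 holds at every $\lambda\in(0,1)$, then $a_j^*=b_j^*=F_j^*(\lambda)$ for every such $\lambda$ and for $j=0,1$.*

Appendix C also extends the pFDR bound to a threshold that changes with $m$.

COROLLARY 1: *Under the assumptions of Theorem 3, define $\lambda_m$ as in (2) with $m^{-1}\sum_{i\le m}F_{1i}$ in place of $F_1^*$. Run Algorithm 1 with $\lambda_m$ and $u_m=F^*(\lambda_m)$. If $\liminf\lambda_m>0$, then $\limsup\mathrm{pFDR}(m)\le\alpha$.*

The requirement on $\lambda_m$ is met whenever $\pi_0\lambda<\alpha F^*(\lambda)$ for some $\lambda$. We make no claim about thresholds that tend to zero.

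## 4. An Example

In this section, we show that the assumptions of Theorem 1 allow $\Pr(R>0)\to0$. Take $\pi_0=1/2$ and $\alpha=1/3$. Let $Z_i$ be uniform under the null hypothesis, and let it have cdf $z^{\gamma_i}$ on $[0,1]$ under the alternative, where $\gamma_i=1/2-i^{-1/4}/4$. Choose any finite sets $\mathcal P_i\subset(0,1]$ that contain 1 and satisfy $p-p^-\le i^{-2}$ for all $p\in\mathcal P_i$. Obtain $P_i$ by rounding $Z_i$ up to $\mathcal P_i$.

The gaps tend to zero, so $F_1^*(t)=\sqrt t$ and Condition 3.1 holds at every threshold with a flat limit. From (2), $\lambda^*=1/4$ and $u^*=3/8$. Since $r_i=1$ whenever $Z_i\le1/4-i^{-2}$,

$$\Pr(r_i=1)\ge\frac18+\frac{4^{-\gamma_i}}2-O(i^{-2})\ge\frac38+\frac{i^{-1/4}}{16}-O(i^{-2}).$$

The number of MCFs equal to 1 thus has mean at least $3m/8+m^{3/4}/16-O(1)$ and variance at most $m$. By Chebyshev's inequality, it exceeds $3m/8$ with probability tending to 1. In that event $Q=1$ and nothing is rejected.

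Consequently, the pFNR tends to $\pi_1=1/2$, whereas the right side of (6) is $2/5$. Theorem 1 still gives $\limsup\mathrm{pFDR}\le1/3$, although the conditioning event has vanishing probability.

## 5. Conclusion and Discussion

In this paper, we derived the asymptotic pFDR bound for the MCF procedure from its cap on the number of rejections and a single count of true discoveries. The midpoint $1/2$ has a natural meaning, because $r_i\ge1/2$ exactly when the mid p-value is at most $\lambda^*$. Habiger (2015) showed how the bias of a mid p-value test depends on the position of the threshold within a gap of the support. Condition 3.1 makes these biases cancel on average.

Theorem 3 suggests that linearity is best imposed only at the threshold in use. Like the original theorem, our results concern independent tests and known mixture parameters, and they do not address the effect of estimating $\pi_0$ and $F_1^*$.

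## Appendix A: Proof of Theorem 1

The second inequality in (5) is part of definition (2). If $\lambda^*=1$, then $u^*=1$, every hypothesis is rejected, and the pFDR equals $\pi_0$, as required. Suppose that $\lambda^*<1$, and write $\lambda=\lambda^*$ and $u=u^*\in(0,1)$.

**Step 1: The midpoint.** Put $S_j(x)=b_j^*-(b_j^*-a_j^*)x$ and $S=\pi_0S_0+\pi_1S_1$. Condition 3.1 gives

$$\frac1m\sum_{i=1}^m\Pr\nolimits_j(r_i\ge x)\to S_j(x),\qquad 0<x\le1. \tag{A.1}$$

For $x<1$ this is weak convergence. It extends to $x=1$ because $H_{ji}(a_{i\lambda})\le\Pr_j(r_i\ge1)\le\Pr_j(r_i\ge y)$ for every $y<1$.

Integrate (A.1) over $(0,1)$, using bounded convergence. The left side becomes $m^{-1}\sum_i\mathbb E_jr_i$, which tends to $F_j^*(\lambda)$ by (1) and (3). The right side becomes $S_j(1/2)$. Hence

$$S_j(1/2)=F_j^*(\lambda),\qquad S(1/2)=u. \tag{A.2}$$

**Step 2: Counting true discoveries.** For $0<t\le1$, let

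$$N(t)=\#\{i:r_i\ge t\},\qquad D(t)=\#\{i:r_i\ge t,\ \Delta_i=1\}.$$

Both are sums of independent indicators. By (A.1), their means divided by $m$ tend to $S(t)$ and $\pi_1S_1(t)$, respectively.

Definition (4) shows that $R\le mu$ always, and that $N(t)\le mu$ implies $Q<t$. When $Q<t$, all the hypotheses counted by $D(t)$ are correctly rejected. Therefore

$$\frac VR\le1-\frac{D(t)}{mu}\qquad\text{on }\{R>0,\ Q<t\}. \tag{A.3}$$

Since $1-\pi_1S_1(1/2)/u=\pi_0\lambda/u$ by (A.2), it remains only to choose $t$.

**Step 3: A non-flat limit.** Fix $t\in(1/2,1)$. By Chebyshev's inequality, $N(t)/m\to S(t)<u$ and $D(t)/m\to\pi_1S_1(t)>0$ in probability. Thus $\Pr(R>0,\ Q<t)\to1$. As $V/R\le1$, (A.3) gives $\limsup\mathrm{pFDR}\le1-\pi_1S_1(t)/u$. Letting $t\downarrow1/2$ proves (5).

**Step 4: A flat limit.** Now $S$ and $S_1$ are constant, and we take $t=1$. Since $R>0$ implies $Q<1$, (A.3) holds on the whole event $\{R>0\}$. We first show that this event is not exponentially rare.

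Fix $\delta\in(0,u)$. Let $I$ consist of the $k=\lceil\delta m\rceil$ indices with the largest values of $\Pr(r_i=1)$, and let $K=\#\{i\notin I:r_i=1\}$. Then

$$\mathbb EN(1)-k\le\mathbb EK\le(1-\delta)\,\mathbb EN(1).$$

Since $\mathbb EN(1)/m\to u$, Chebyshev's inequality gives $\Pr(1\le K\le mu)\to1$. By (3), every index satisfies

$$\Pr(r_i<1)\ge\mathbb E(1-r_i)\ge q:=\pi_0(1-\lambda)>0.$$

If $r_i<1$ for all $i\in I$ and $1\le K\le mu$, then $1\le N(1)\le mu$, so $R>0$. By independence, $\Pr(R>0)\ge q^{\lceil\delta m\rceil}/2$ for all large $m$. As $\delta$ can be arbitrarily small, $\Pr(R>0)=e^{-o(m)}$.

A sum $X$ of $m$ independent indicators satisfies $\Pr(X\le\mathbb EX-\varepsilon m)\le e^{-2\varepsilon^2m}$ for every $\varepsilon>0$ (Hoeffding, 1963). As is standard when conditioning on a subexponentially rare event, it follows that

$$\Pr\{D(1)\le\mathbb ED(1)-\varepsilon m\mid R>0\}\le e^{-2\varepsilon^2m+o(m)}\to0.$$

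Since $\mathbb ED(1)/m\to\pi_1F_1^*(\lambda)$, (A.3) gives $\limsup\mathrm{pFDR}\le(\pi_0\lambda+\varepsilon)/u$. Letting $\varepsilon\downarrow0$ proves (5). ∎

## Appendix B: Proof of Theorem 2

In the notation of Appendix A, we always have $W\ge m(1-u)>0$. Fix $t\in(1/2,1)$. By Step 3, the event $\{Q<t\}$ has probability tending to 1, and on it $T\le\sum_i\Delta_i-D(t)$. Since $T/W\le1$, we obtain $\limsup\mathrm{pFNR}\le\pi_1\{1-S_1(t)\}/(1-u)$. Let $t\downarrow1/2$ and apply (A.2). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $g_i=P_i-P_i^-$. For $0<x<1$, consider the generalized p-value $Y_i(x)=P_i^-+xg_i$ of Habiger (2015). By Definition 1, $Y_i(x)\le\lambda$ if and only if $r(P_i,\lambda)\ge x$. Writing $S_j^m(x,\lambda)$ for the left side of (A.1), we therefore have

$$\frac1m\sum_{i=1}^m\mathbb E_jY_i(x)^2=1-\int_0^12\lambda\,S_j^m(x,\lambda)\,d\lambda.$$

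Take the second difference of both sides over $x=1/4,\,1/2,\,3/4$. On the left it equals $(8m)^{-1}\sum_i\mathbb E_jg_i^2$. On the right it tends to zero by bounded convergence, because the limit of $S_j^m(x,\lambda)$ is linear in $x$ for every $\lambda$. Hence $m^{-1}\sum_i\Pr_j(g_i>\eta)\to0$ for each $\eta>0$.

Now fix $\lambda$. On the event $\{P_i=b_{i\lambda}\}$ we have $|\tilde P_i-\lambda|\le g_i$. For $0<\eta<\min(\lambda,1-\lambda)$, it follows that

$$b_j^*-a_j^*=\lim_{m\to\infty}\frac1m\sum_{i=1}^m\Pr\nolimits_j(P_i=b_{i\lambda})\le F_j^*(\lambda+\eta)-F_j^*(\lambda-\eta).$$

Continuity of $F_j^*$ gives $a_j^*=b_j^*$. The common value is $F_j^*(\lambda)$ by Step 1 of Appendix A, which is valid at any threshold where Condition 3.1 holds. ∎

*Proof of Corollary 1.* If $\pi_0\le\alpha$, then $\lambda_m=1$ and the pFDR equals $\pi_0$. Otherwise, it suffices to consider a subsequence along which $\lambda_m\to\lambda>0$. Monotonicity of the cdfs and continuity of $F_1^*$ give $m^{-1}\sum_iF_{1i}(\lambda_m)\to F_1^*(\lambda)$. Thus $u_m\to u=F^*(\lambda)$ and $\pi_0\lambda\le\alpha u$, which also forces $\lambda<1$.

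The MCF is non-decreasing in its threshold. For small $\eta>0$ and large $m$, the average $m^{-1}\sum_i\Pr_j\{r(P_i,\lambda_m)=1\}$ therefore lies between the corresponding averages at $\lambda-\eta$ and $\lambda+\eta$. By Theorem 3 and (A.1), these tend to $F_j^*(\lambda-\eta)$ and $F_j^*(\lambda+\eta)$. Letting $\eta\downarrow0$, we find that $\mathbb EN(1)/m\to u$ and $\mathbb ED(1)/m\to\pi_1F_1^*(\lambda)$ for the MCFs computed at $\lambda_m$.

These are the only limits used in Step 4 of Appendix A. That step, with $mu_m$ in place of $mu$ and with $q=\pi_0(1-\lambda)/2$, gives $\limsup\mathrm{pFDR}\le\pi_0\lambda/u\le\alpha$ along the subsequence. ∎
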